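\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{\bf Sharp Wasserstein Bounds on the Value Loss of Individualized Treatment Rules under a Disparate Impact Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An individualized treatment rule (ITR) loses value when it must treat sensitive groups at comparable rates. Cui et al.\ (2025) bounded this loss by a multiple of the Wasserstein dispersion $\W$ of the decision function across groups, two estimation errors, and a term of order $N^{-1/2}$, where $N$ is the size of the target sample. We determine the best possible bound in terms of $\W$. For $K$ groups and any disparate impact level $\rho$, a rank-based post-processing meets the level exactly on the target sample and, in suitable units, loses at most
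\[
\frac{\sqrt\rho}{2}\,\W+\varepsilon+r_N,\qquad r_N=\min\Big\{\sqrt{\frac KN},\ \frac{K}{N(1-\rho)}\Big\},
\]
where $\varepsilon$ is the error of the base decision function. No density assumption and no estimate of the treatment effect is needed. The constant $\sqrt\rho/2$ cannot be lowered, and the sampling term is of order $1/N$ for every fixed $\rho<1$. Under the density condition of the earlier work and with balanced groups, the same rule attains the order $\W^{4/3}+\varepsilon^{4/3}+r_N^2$. Both bounds are minimax optimal up to absolute constants, jointly in $\W$, $\varepsilon$, $K$, $N$ and $\rho\in[1/2,1]$.
\end{abstract}

\section{Introduction}

Individualized treatment rules use a person's characteristics to decide whether that person should be treated. They are usually obtained as the sign of a decision function, fitted by Q-learning \citep{qian}, outcome weighted learning \citep{zhao} or entropy learning \citep{jiang}, among other methods. A rule fitted for value alone may treat one sensitive group much more often than another. Fair versions have been studied by \citet{kim}, \citet{frauen}, \citet{bian} and \citet{chen}. A common requirement is that the smallest group treatment rate be at least $\rho$ times the largest. The choice $\rho=0.8$ is the four-fifths rule of United States employment regulation (29 CFR 1607.4).

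Optimal transport gives a way to measure what fairness costs \citep{gordaliza}. In regression, the cost of demographic parity is the squared Wasserstein dispersion of the group distributions around their barycenter \citep{chzhen20,legouic}. Relaxed regression problems are treated by \citet{chzhen22}, \citet{generali} and \citet{wang}. In classification, thresholding the barycenter is optimal under exact parity \citep{gaucher}. \citet{cui} brought these ideas to ITRs. They mix an optimal decision function $f^*$ with its transport $g^*$ to the barycenter, giving $g^*$ the weight $e^{-\alpha|\tau^*|}$, where $\tau^*$ is the conditional average treatment effect (CATE). They then tune $\alpha$ to reach the level $\rho$. Their main result, Theorem 2, bounds the value loss of the estimated mixture by
\begin{equation}\label{old}
C_L\W\big(Ee^{-2\alpha|\tau^*|}\big)^{1/2}+O(n^{-\kappa_0/2})+\alpha O(n^{-\kappa_1/2})+O\Big(\sum_sp_sN_s^{-1/2}+\sqrt{K/N}\Big).
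\end{equation}
Here $n^{-\kappa_0}$ and $n^{-\kappa_1}$ are the mean squared errors for $f^*$ and $\tau^*$, and $p_s$ and $N_s$ are the probability and the target sample size of group $s$. The group densities of $f^*$ are assumed bounded above and below. The bound does not say how the loss depends on $\rho$, and it comes with no lower bound or finite-sample fairness guarantee.

The closest statistical results concern the excess risk over the best fair classifier, which is known to use group-wise thresholds \citep{menon,yang}. Under an additive tolerance, \citet{xian} bound this excess by the $L^1$ error of the score plus terms of order $N^{-1/2}$. \citet{hou} obtain fairness with high probability by tightening the tolerance by order $N^{-1/2}$. Faster rates for a penalized or Lagrangian risk hold under margin conditions, with fairness in the limit \citep{denis,zeng}. Without a regularity condition, the excess loss of a rule that is fair on the target sample can be of order $N^{-1/2}$ (Theorem~\ref{lower}(c)). One might therefore expect the same term in \eqref{old} to be unavoidable.

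In this work we show that it is avoidable whenever $\rho<1$. Our contributions are the following.
\begin{itemize}
\item[(i)] We prove a Wasserstein bound with leading constant $\sqrt\rho/2$ and show that this constant is the best possible for every $\rho$. No mixture of $f^*$ and $g^*$ achieves a constant below $1/2$.
\item[(ii)] The bound holds with sampling term $K/\{N(1-\rho)\}$, for a rule that meets the level $\rho$ exactly. It needs no density, no lower bound on group probabilities and no CATE estimator.
\item[(iii)] Under the density condition of \citet{cui}, the three terms improve to $\W^{4/3}$, $n^{-2\kappa_0/3}$ and, for fixed groups and $\rho<1$, $N^{-2}$.
\item[(iv)] We give matching lower bounds in both settings. They place the transition from slow to fast rates at $1-\rho\asymp\sqrt{K/N}$.
\end{itemize}
It is classical that a multiplicative slack can turn $N^{-1/2}$ into $N^{-1}$ at the price of a larger leading constant; see, for example, \citet{lecue}. What is new here is that the slack already present in the disparate impact constraint suffices, so that the leading constant is not increased at all.

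Section 2 fixes notation and explains why a new rule is needed. Section 3 constructs the rule and Section 4 states its guarantees. Section 5 works out an example and Section 6 discusses limitations. All proofs are in the supplementary material.

\section{Preliminaries}
\subsection{Individualized Treatment Rules}

Let $\bX$ be the covariates, $S\in\mathcal S=\{1,\dots,K\}$ the sensitive attribute with $p_s=P(S=s)>0$, $A\in\{-1,1\}$ the treatment, and $R(\pm1)$ the potential outcomes. The CATE is $\tau^*(\bx,s)=E\{R(1)-R(-1)\mid\bX=\bx,S=s\}$. An ITR is a treatment probability $d(\bx,s)\in[0,1]$, with value $\V(d)=E\{R(-1)\}+E(\tau^*d)$. A decision function $f$ stands for the ITR $I(f>0)$. Let $f^*$ be an optimal decision function and $d^*=I(f^*>0)$. Then
\begin{equation}\label{loss}
\V(f^*)-\V(d)=E\big(|\tau^*|\,|d-d^*|\big).
\end{equation}

Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Let $h_s(v)$ be the $(1-v)$-quantile of $f^*(\bX,S)$ given $S=s$, a nonincreasing function on $(0,1)$. After splitting ties at random, each individual has a rank $V$ that is uniform on $(0,1)$ given $S$ and satisfies $f^*(\bX,S)=h_S(V)$ almost surely. With $\bar h=\sum_sp_sh_s$, the transport of $f^*$ to the barycenter is $g^*=\bar h(V)$. The Wasserstein dispersion in \eqref{old} is given by
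\[
\W^2=\sum_sp_s\W_2^2(\nu_{f^*\mid s},\nu_{g^*})=\int_0^1\sum_sp_s\{h_s(v)-\bar h(v)\}^2dv=E(f^*-g^*)^2,
\]
where $\nu_{f^*\mid s}$ and $\nu_{g^*}$ denote the laws of $f^*$ given $S=s$ and of $g^*$.

\begin{definition}
Rates $(\mu_s)$ are $\rho$-fair, for $\rho\in(0,1]$, if $\min_s\mu_s\ge\rho\max_s\mu_s$. An ITR $d$ is $\rho$-fair if its rates $\mu_s=E(d\mid S=s)$ are.
\end{definition}
This is the disparate impact constraint $\mathrm{DI}\ge\rho$, written so that it also covers the rule that treats nobody.

\subsection{Motivation}

Mixing $f^*$ with $g^*$ may gain nothing from a relaxed constraint.

\begin{example}\label{ex}
Take two equally likely groups, $X$ uniform on $(0,1)$ and $0<\eta<1$. Let $f^*=\tau^*$ equal $1-\eta X$ in group 1 and $-1-\eta X$ in group 2. Then $g^*=-\eta X$ and $\W=1$. Every pointwise convex combination of $f^*$ and $g^*$ is negative in group 2. It is therefore $\rho$-fair only if it treats nobody, which loses $(1-\eta/2)/2$. Treating all of group 1 and the top fraction $\rho$ of group 2 loses $\rho(1+\eta\rho/2)/2$. As $\eta\to0$, the two losses tend to $\W/2$ and $\rho\W/2$.
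\end{example}

A Wasserstein bound also needs a condition on the scale of $f^*$. Replacing $f^*$ by $tf^*$, $t>0$, leaves the signs of all these mixtures unchanged and multiplies $\W$ by $t$. The constant $C_L$ in \eqref{old} is the bound on the outcome divided by the lower bound on the propensity score, so it does not change. Hence \eqref{old} cannot hold for every optimal decision function. We shall assume $|\tau^*|\le L|f^*|$. This is equivalent to
\[
\V(f^*)-\V(g)\le L\,E|f^*-g|\quad\text{for all decision functions }g.
\]
Indeed, $|f^*|\le|f^*-g|$ wherever the two rules disagree. For the converse, change $f^*$ to $t(1-2d^*)$ on $\{|\tau^*|>L|f^*|\}$ and let $t\downarrow0$.

\section{Methodology}
\subsection{The Trade-off ITR}

Define
\[
\ell(d)=E\big(|f^*|\,|d-d^*|\big),\qquad \Pi(\rho)=\min\{\ell(d):d\text{ is $\rho$-fair}\}.
\]
By \eqref{loss}, the value loss of $d$ is at most $L\ell(d)$. When $f^*=\tau^*$, $\Pi(\rho)$ is exactly the smallest value loss of a $\rho$-fair rule. Put
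\[
G(v)=\sum_sp_sh_s^+(v),\qquad H(v)=\sum_sp_sh_s^-(v).
\]
For $m\in[0,1]$, the \emph{window rule at $m$} treats the highest-ranked members of group $s$, at the rate obtained by projecting $P(f^*>0\mid S=s)$ onto $[\rho m,m]$. The next proposition writes the known threshold solution in the form that our analysis uses.

\begin{proposition}\label{price}
Let $f^*$ be bounded. The window rule at $m$ is $\rho$-fair, and its loss $\ell$ equals $J(m)=\int_m^1G+\int_0^{\rho m}H$. Moreover,
\[
\Pi(\rho)=\min_mJ(m)=\int_0^1\min\{G(v),\rho H(\rho v)\}\,dv,
\]
and the minimum is attained when $m$ is the length of $\{v\in(0,1):G(v)>\rho H(\rho v)\}$.
\end{proposition}

The formula compares the benefit at rank $v$ with the harm at the better rank $\rho v$. We shall use the gap between these two ranks to absorb sampling noise.

\subsection{Estimation Procedure}

We follow the sampling scheme of \citet{cui}. A base estimator $\wh f$ is fitted on a training set $\cL_0$ of $n$ i.i.d.\ copies of $(\bX,S,A,R)$. Treatments are to be assigned on an independent i.i.d.\ target set $\cL=\{(\bX_i,S_i)\}_{i=1}^N$. Group $s$ has $N_s$ members in $\cL$, and $\wh p_s=N_s/N$. An assignment $(d_i)\in[0,1]^N$ is \emph{$\rho$-fair on $\cL$} if its averages over the nonempty groups are $\rho$-fair. Algorithm~\ref{alg} applies Proposition~\ref{price} to the empirical distribution of $\wh f$.

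\begin{algorithm}[h]
\caption{Assignment at level $\rho$}\label{alg}
\textbf{Input}: $\wh f$, the target set $\cL$ and $\rho\in(0,1]$.\\
\textbf{Output}: treatment probabilities $\wh d_1,\dots,\wh d_N$.
\begin{algorithmic}[1]
\STATE In each nonempty group, sort the values of $\wh f$ in decreasing order, breaking ties at random. Let $\wh h_s(v)$ be the value in position $\lceil N_sv\rceil$, and let $\wh q_s$ be the fraction of positive values.
\STATE Let $\wh m$ be the length of $\{v\in(0,1):\sum_s\wh p_s\wh h_s^+(v)>\rho\sum_s\wh p_s\wh h_s^-(\rho v)\}$.
\STATE Set $\wh\mu_s=\max\{\rho\wh m,\min(\wh q_s,\wh m)\}$.
\RETURN the probability $\min\{1,(N_s\wh\mu_s-j+1)^+\}$ for position $j$ of group $s$.
\end{algorithmic}
\end{algorithm}

The value loss of an assignment is the optimal value minus the expected mean outcome on the target set:
\[
\Delta(\wh d)=E\Big\{\frac1N\sum_{i=1}^N|\tau^*(\bX_i,S_i)|\,|\wh d_i-d^*(\bX_i,S_i)|\Big\}.
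\]

We also define an ITR $\wh D$ for a new individual $(\bx,s)$. If $N_s\ge1$, substitute this individual for the first member of group $s$ in $\cL$, and let $\wh D(\bx,s)$ be the probability that Algorithm~\ref{alg} assigns. If $N_s=0$, put $\wh D(\bx,s)=\wh m$. This use of exchangeability comes from conformal prediction \citep{vovk}. It was applied to exact parity in regression by \citet{chzhen22}.

\subsection{Computational Aspects}

The difference of the two sums in Step 2 is a nonincreasing step function with at most $2N$ jumps, located at the points $j/N_s$ and $j/(\rho N_s)$. One pass through the sorted jumps finds $\wh m$. The algorithm thus takes $O(N\log N)$ operations and has no tuning parameter. At most one person per group receives a probability strictly between 0 and 1.

\section{Theoretical Results}

We use the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $|\tau^*|\le L|f^*|$ almost surely.
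\item\label{A2} $|f^*|\le B$ almost surely.
\item\label{A3} For each $s$, the law $\nu_{f^*\mid s}$ is supported on an interval, where it has a density between $\lambda>0$ and $\Lambda$.
\end{enumerate}
Condition \ref{A1} holds with $L=1$ when $f^*=\tau^*$, as in Q-learning. For outcomes in $(0,M]$ it holds with $L=M$ for the target $\operatorname{sgn}(\tau^*)$ of outcome weighted learning. By the mean value theorem, it also holds with $L=M$ for the target of entropy learning, which is the log ratio of the two conditional mean outcomes. If $\tau^*$ is bounded, \ref{A2} can be arranged by truncating $f^*$ and $\wh f$ at $\pm\|\tau^*\|_\infty/L$. This preserves \ref{A1} and increases neither $\W$ nor $|\wh f-f^*|$. Condition \ref{A3} is the density condition of \citet{cui}. It is used only in parts (b) of Theorems~\ref{oracle} and~\ref{main}.

Let $\varepsilon_j=\{E|\wh f(\bX,S)-f^*(\bX,S)|^j\}^{1/j}$, where the expectation includes $\cL_0$. In the notation of \eqref{old}, $\varepsilon_1\le\varepsilon_2=O(n^{-\kappa_0/2})$. With $1/0=\infty$, put
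\[
r_N(\rho)=\min\Big\{\sqrt{\frac KN},\frac K{N(1-\rho)}\Big\},\qquad
\zeta_N(\rho)=\sum_s\min\Big\{\frac1N,\frac1{N^2p_s(1-\rho)^2}\Big\}.
\]
Always $\zeta_N(\rho)\le K/N$, and $\zeta_N(\rho)=r_N(\rho)^2$ when every $p_s=1/K$.

Fairness requires none of the conditions.

\begin{proposition}\label{fair}
For every distribution, every $\wh f$ and every $N\ge1$, the assignment $\wh d$ is $\rho$-fair on $\cL$. The rates $E\{\wh D(\bX,S)\mid S=s\}$, averaged over the data, are also $\rho$-fair.
\end{proposition}

Our first theorem compares $\wh d$ with the best population rule at the same or a stricter level.

\begin{theorem}[Oracle inequality]\label{oracle}
Assume \ref{A1} and \ref{A2}, and let $0<\rho\le\rho'\le1$.
\begin{enumerate}[label=(\alph*)]
\item $\Delta(\wh d)\le L\{\Pi(\rho')+\varepsilon_1+B\,r_N(\rho/\rho')\}$.
\item Under \ref{A3}, $\Delta(\wh d)\le L\{6\Pi(\rho')+2\Lambda^{1/3}\varepsilon_2^{4/3}+96\lambda^{-1}\zeta_N(\rho/\rho')\}$.
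\end{enumerate}
\end{theorem}

Let $g_\alpha=f^*+e^{-\alpha|\tau^*|}(g^*-f^*)$ be the mixture of \citet{cui}. If it is $\rho'$-fair, then
\[
\Pi(\rho')\le E|f^*-g_\alpha|\le\W\big(Ee^{-2\alpha|\tau^*|}\big)^{1/2}.
\]
Part (a) therefore gives the bound \eqref{old} for $\wh d$, with $L$ in place of $C_L$, for all $\alpha$ that reach the level $\rho$ at once. The CATE term and the density condition disappear, and the sampling term is $O(1/N)$ whenever $g_\alpha$ exceeds the level strictly.

The next theorem is our main result.

\begin{theorem}[Value loss]\label{main}
Assume \ref{A1} and \ref{A2}, and let $\rho\in(0,1]$ and $N\ge1$.
\begin{enumerate}[label=(\alph*)]
\item With no further condition,
\[
\Delta(\wh d)\le L\Big[\frac{\sqrt\rho}2\,\W+\varepsilon_1+B\min\Big\{\sqrt{\frac KN},\frac K{N(1-\rho)}\Big\}\Big].
\]
\item Under \ref{A3},
\[
\Delta(\wh d)\le L\big\{12\Lambda^{1/3}\W^{4/3}+2\Lambda^{1/3}\varepsilon_2^{4/3}+96\lambda^{-1}\zeta_N(\rho)\big\}.
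\]
\end{enumerate}
\end{theorem}

For the four-fifths rule, part (a) gives $\Delta(\wh d)\le L(0.45\,\W+\varepsilon_1+5BK/N)$. For fixed groups and $\rho<1$, part (b) is $O(\W^{4/3}+n^{-2\kappa_0/3}+N^{-2})$. The same assignment satisfies both bounds.

\begin{corollary}\label{new}
Under \ref{A1} and \ref{A2}, for every $\eta\in(0,1]$,
\[
\V(f^*)-E\V(\wh D)\le(1+\eta)\Delta(\wh d)+LB\sum_s\min\big\{(\eta N)^{-1},\,p_se^{-\eta^2Np_s/8}\big\}.
\]
\end{corollary}

With $\eta=1$ the last sum is at most $K/N$, and at most a constant times $\zeta_N(\rho)$. The rates above therefore hold for new individuals as well.

We turn to optimality. Let $\cP(w,\varepsilon)$ consist of all pairs $(P,\wh f)$ with $K$ groups, covariates in $[0,1]^2$, propensity score $1/2$, $|R|\le1$, $f^*=\tau^*$, $|\tau^*|\le1$, $\W\le w$ and $\varepsilon_2\le\varepsilon$. Thus $\wh f$ is a black box of given accuracy, as in \citet{bkw}. Let $\cP_0(w,\varepsilon)$ be the subclass in which $p_s=1/K$ and \ref{A3} holds with $\lambda=1/2$ and $\Lambda=1$. Call a procedure \emph{valid} if it maps $(\cL_0,\cL,\wh f)$ to an assignment that is almost surely $\rho$-fair on $\cL$. Let $\mathfrak M(\cP)$ be the infimum over valid procedures of $\sup_{\cP}\Delta$.

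\begin{theorem}[Minimax optimality]\label{lower}
Let $K\ge2$ and $n\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For $\rho\in(0,1]$ and $0\le w\le2\sqrt\rho/(1+\rho)$,
\[
\mathfrak M\{\cP(w,0)\}\ge\frac{\sqrt\rho}2\,w\,\{1-(\rho N)^{-1/2}\}.
\]
\end{enumerate}
In the remaining parts, let $\rho\in[1/2,1]$, $N\ge16K$ and $w,\varepsilon\in[0,1/2]$.
\begin{enumerate}[label=(\alph*),start=2]
\item Up to absolute constants,
\[
\mathfrak M\{\cP(w,\varepsilon)\}\asymp w+\varepsilon+r_N(\rho),\qquad
\mathfrak M\{\cP_0(w,\varepsilon)\}\asymp w^{4/3}+\varepsilon^{4/3}+r_N(\rho)^2.
\]
\item There is a distribution with $\wh f=f^*=\tau^*\in\{-1,1\}$ and $\Pi(\rho)=0$ under which every valid procedure has $\Delta\ge\sqrt{K/N}/168$.
\item Suppose an estimated ITR has $\rho$-fair rates, averaged over the data, under every distribution. Its largest expected value loss over $\cP(w,\varepsilon)$ is at least
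\[
\max\Big\{\frac{\sqrt\rho}2\,w,\ \frac\varepsilon2,\ \frac{\rho K}{8(n+N)}\Big\}.
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) show that neither the leading constant of Theorem~\ref{main}(a) nor any rate in Theorem~\ref{main} can be improved. Part (c) shows that Theorem~\ref{main}(a) cannot be obtained by adding a distribution-free excess-loss bound to a bound on $\Pi(\rho)$. Part (d) shows that, for fixed $\rho<1$ and $N\ge n$, the rate in Theorem~\ref{main}(a) remains optimal when fairness is required only in the population.

\section{An Illustration}

We report an exact calculation; no simulation or data analysis was carried out. In Example 1 of \citet{cui}, two equally likely groups have $\tau^*=2(X_1+X_2)$ and $\tau^*=2(X_1+X_2)-10$, with $X_1,X_2$ independent and uniform on $[-5,5]$. Take $f^*=\tau^*$. For $v\le1/2$,
\[
h_1(v)=20-20\sqrt{2v},\qquad h_2(v)=10-20\sqrt{2v},
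\]
so the unconstrained treatment rates are $1/2$ and $1/8$. For $\rho\ge1/4$, solving $G(m)=\rho H(\rho m)$ gives $\sqrt{2m}=(1+\rho/2)/(1+\rho^{3/2})$. Exact parity treats $9/32$ of each group and loses $15/32\approx0.469$. At $\rho=0.8$ the rates are $0.333$ and $0.266$, and the loss is $0.321$. Here $\W=5$, so this population is far from the worst case and Theorem~\ref{oracle} is the more informative guarantee.

\section{Discussion}

Exact parity and the four-fifths rule have different statistical costs. When the groups are nearly alike, parity forces a rule to correct every chance imbalance in the target sample, at a worst-case cost of order $\sqrt{K/N}$. At a fixed level $\rho<1$ the cost is of order $K/N$. With regular densities and balanced groups, both costs are squared.

The results have limits. The rule uses the sensitive attribute, as does that of \citet{cui}. The constraint is met by the treatment probabilities, so a realized group count can differ from its target by less than one. The population guarantee for $\wh D$ is an average over the data, unlike the high-probability guarantee of \citet{hou}. We have not determined the sampling term sharply as $\rho\to0$, nor as $\rho\to1$ when only population fairness is required. Multiple treatments are a natural next problem.

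\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\subsection*{S1. Proof of Proposition~\ref{price}}

For an ITR $d$, put $d_s(v)=E(d\mid S=s,V=v)$. Its rates are $\mu_s=\int_0^1d_s$, and
\[
\ell(d)=\sum_sp_s\int_0^1\{h_s^+(1-d_s)+h_s^-d_s\}.
\]
The window rule at $m$ has rates in $[\rho m,m]$, so it is $\rho$-fair. It departs from $d^*$ exactly on $\{v>m,\,h_s>0\}$ and $\{v<\rho m,\,h_s\le0\}$, up to null sets. Its loss is therefore $J(m)$.

Now let $d$ be $\rho$-fair and $m=\max_s\mu_s$. Since $h_s^+$ is nonincreasing, $h_s^-$ is nondecreasing and $0\le d_s\le1$,
\[
\int_0^1h_s^+d_s\le\int_0^{\mu_s}h_s^+\le\int_0^mh_s^+,\qquad
\int_0^1h_s^-d_s\ge\int_0^{\mu_s}h_s^-\ge\int_0^{\rho m}h_s^-.
\]
Hence $\ell(d)\ge J(m)$. Finally, $J(m)=\int_m^1G(v)\,dv+\int_0^m\rho H(\rho v)\,dv$, and $G(v)-\rho H(\rho v)$ is nonincreasing. The stated choice of $m$ selects the smaller integrand at almost every $v$. \qed

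\medskip
The proof applies to an empirical distribution on its nonempty groups. The individual in position $j$ then occupies the ranks $((j-1)/N_s,j/N_s]$, and Step 4 of Algorithm~\ref{alg} averages the window rule over these ranks. Since $|f|\,|d-I(f>0)|=f^+-fd$,
\begin{equation}\label{opt}
\wh d\ \text{ maximizes }\ \sum_i\wh f(\bX_i,S_i)\,d_i\ \text{ among assignments that are $\rho$-fair on $\cL$.}
\end{equation}

\subsection*{S2. Proof of Proposition~\ref{fair}}

The average of $\wh d$ over a nonempty group is $\wh\mu_s\in[\rho\wh m,\wh m]$, which proves the first claim. Set $\wh\mu_s=\wh m$ for empty groups, and condition on $\cL_0$ and the labels $S_1,\dots,S_N$. Substituting a fresh member of group $s$ does not change the conditional law of $\cL$, and the algorithm treats the members of a group symmetrically. The new individual is thus treated with conditional probability equal to the conditional mean of $\wh\mu_s$. So every rate lies in $[\rho E\wh m,E\wh m]$. \qed

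\subsection*{S3. Three lemmas}

Write $f_i=f^*(\bX_i,S_i)$, $d_i^*=I(f_i>0)$ and $\wt\ell(d)=N^{-1}\sum_i|f_i|\,|d_i-d_i^*|$. Let $\wt\Pi$ be the minimum of $\wt\ell$ over assignments that are $\rho$-fair on $\cL$. For a nonempty group, let $F_s$ and $V_s(\cdot)$ be the empirical distribution and quantile functions of its ranks $V_i$, and put $\wt h_s(v)=h_s(V_s(v))$. By Proposition~\ref{price},
\begin{equation}\label{emp}
\wt\Pi=\min_m\sum_s\wh p_s\Big(\int_m^1\wt h_s^++\int_0^{\rho m}\wt h_s^-\Big)
=\int_0^1\min\Big\{\sum_s\wh p_s\wt h_s^+(v),\ \rho\sum_s\wh p_s\wt h_s^-(\rho v)\Big\}dv.
\end{equation}
Sums weighted by $\wh p_s$ run over nonempty groups. We write $E'$ for expectation given the labels. Under $E'$, $N_sF_s(u)$ is binomial with parameters $N_s$ and $u$.

\begin{lemma}\label{margin}
Under \ref{A3}, every square-integrable random variable $e$ satisfies $E(|e|-|f^*|/2)^+\le\Lambda^{1/3}(Ee^2)^{2/3}$.
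\end{lemma}
\begin{proof}
This is a form of the usual margin comparison \citep{audibert,qian}. Assume $Ee^2>0$. For $u>0$ we have $|e|\le e^2/(4u)+u$, and $f^*$ has density at most $\Lambda$. The left side is thus at most $Ee^2/(4u)+2\Lambda u^2$. Take $u=(Ee^2/\Lambda)^{1/3}/2$.
\end{proof}

\begin{lemma}\label{reduce}
Under \ref{A1} and \ref{A2}, $\Delta(\wh d)\le L(E\wt\Pi+\varepsilon_1)$. If \ref{A3} also holds, then $\Delta(\wh d)\le L(3E\wt\Pi+2\Lambda^{1/3}\varepsilon_2^{4/3})$.
\end{lemma}
\begin{proof}
By \ref{A1}, $\Delta(\wh d)\le LE\wt\ell(\wh d)$. Let $\wt d$ attain $\wt\Pi$ and let $e_i=\wh f(\bX_i,S_i)-f_i$. By \eqref{opt},
\[
\wt\ell(\wh d)-\wt\Pi=\frac1N\sum_if_i(\wt d_i-\wh d_i)\le\frac1N\sum_i|e_i|\,|\wt d_i-\wh d_i|.
\]
This gives the first claim. For the second, bound each summand by
\[
(|e_i|-|f_i|/2)^++\tfrac12|f_i|\big(|\wt d_i-d_i^*|+|\wh d_i-d_i^*|\big).
\]
Rearranging gives $\wt\ell(\wh d)\le3\wt\Pi+2N^{-1}\sum_i(|e_i|-|f_i|/2)^+$, and Lemma~\ref{margin} applies.
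\end{proof}

\begin{lemma}\label{bin}
Let $F$ be the empirical distribution function of $k\ge1$ independent uniform variables, and let $\theta\in(0,1]$.
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\sup_{u\in[0,1]}E\{F(u)-u/\theta\}^++\sup_{u\in[0,1]}E\{\theta u-F(u)\}^+\le\min\Big\{\frac1{\sqrt k},\frac1{k(1-\theta^2)}\Big\}$.
\item Let $\delta=\min[k^{-1/2},\{k(1-\theta)\}^{-1}]$ and $a,b,u\in[0,1]$. Then
\begin{align*}
E\{F(u)-a/\theta\}^+&\le\delta e^{-(a-u)/\delta}&&\text{for }u\le a,\\
E\{\theta b-F(u)\}^+&\le\delta e^{-(u-b)/(2\delta)}&&\text{for }u\ge b.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each expectation is at most $E|F(u)-u|\le1/(2\sqrt k)$, and both vanish at $u=0$. For $\theta<1$, use $(x-c)^+\le x^2/(4c)$ for $c>0$, together with $\operatorname{var}F(u)\le u/k$. The two suprema are at most $\theta/\{4k(1-\theta)\}$ and $1/\{4k(1-\theta)\}$. These sum to $(1+\theta)^2/\{4k(1-\theta^2)\}\le1/\{k(1-\theta^2)\}$.

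(b) Put $\beta=1/(k\delta)=\max(k^{-1/2},1-\theta)\le1$. We use $x^+\le\delta e^{x/\delta-1}$ and
\[
Ee^{\pm k\beta F(u)}\le\exp\{ku(e^{\pm\beta}-1)\},\qquad e^\beta-1\le\beta+\beta^2,\qquad e^{-\beta}-1\le-\beta+\beta^2/2.
\]
They give
\begin{align*}
\log Ee^{\{F(u)-a/\theta\}/\delta}&\le-k\beta(1+\beta)(a-u)+k\beta a(1+\beta-1/\theta),\\
\log Ee^{\{\theta b-F(u)\}/\delta}&\le-k\beta(1-\beta/2)(u-b)+k\beta b(\theta-1+\beta/2).
\end{align*}
In each line the last term is nonpositive if $\beta=1-\theta$, and at most $k\beta^2=1$ if $\beta=k^{-1/2}$. The claims follow.
\end{proof}

We also note that, by the Cauchy--Schwarz inequality,
\begin{equation}\label{sum}
\sum_s\wh p_s\min\Big\{\frac1{\sqrt{N_s}},\frac1{N_s(1-\theta^2)}\Big\}\le r_N(\theta^2).
\end{equation}

\subsection*{S4. Proof of Theorem~\ref{oracle}}

Let $[b,a]$, with $b=\rho'a$, be an optimal population window at level $\rho'$. Then $\Pi(\rho')=\sum_sp_s\ell_s$ with $\ell_s=\int_a^1h_s^++\int_0^bh_s^-$. Put $\theta=\sqrt{\rho/\rho'}$ and $m=\min(1,a/\theta)$. We have $m\ge a$, $\rho m\le\theta b$ and $\{F_s(u)-m\}^+=\{F_s(u)-a/\theta\}^+$.

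Use this $m$ in \eqref{emp}. Split the first integral according to whether $V_s(v)>a$, and the second according to whether $V_s(v)\le b$. For every bounded measurable $\phi$ we have $E'\int_0^1\phi(V_s(v))\,dv=\int_0^1\phi$. Therefore
\begin{equation}\label{split}
E'\wt\Pi\le\sum_s\wh p_s(\ell_s+E'T_s+E'U_s),
\end{equation}
where
\[
T_s=\int_m^1\wt h_s^+(v)I\{V_s(v)\le a\}\,dv,\qquad U_s=\int_0^{\rho m}\wt h_s^-(v)I\{V_s(v)>b\}\,dv.
\]

(a) We have $T_s\le B\{F_s(a)-a/\theta\}^+$ and $U_s\le B\{\theta b-F_s(b)\}^+$. Lemma~\ref{bin}(a), \eqref{sum} and $E\wh p_s=p_s$ give $E\wt\Pi\le\Pi(\rho')+Br_N(\theta^2)$. Apply Lemma~\ref{reduce}.

(b) Under \ref{A3}, $h_s$ extends to a $\lambda^{-1}$-Lipschitz function on $[0,1]$. Hence
\begin{align*}
T_s&\le h_s^+(a)\{F_s(a)-m\}^++\lambda^{-1}\int_0^a\{F_s(u)-m\}^+du,\\
U_s&\le h_s^-(b)\{\theta b-F_s(b)\}^++\lambda^{-1}\int_b^1\{\theta b-F_s(u)\}^+du.
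\end{align*}
Let $\delta_s$ be the $\delta$ of Lemma~\ref{bin}(b) for $k=N_s$. The two integrals have conditional means at most $\delta_s^2$ and $2\delta_s^2$. Also,
\[
x=E'\{F_s(a)-m\}^+\le\min(\delta_s,1-a),\qquad y=E'\{\theta b-F_s(b)\}^+\le\min(\delta_s,b).
\]
By the Lipschitz property,
\[
h_s^+(a)x\le\int_a^{a+x}h_s^++\frac{x^2}{2\lambda},\qquad h_s^-(b)y\le\int_{b-y}^bh_s^-+\frac{y^2}{2\lambda}.
\]
Thus $E'(T_s+U_s)\le\ell_s+4\delta_s^2/\lambda$. Next, $1-\theta\ge(1-\theta^2)/2$ and
\[
E\{I(N_s\ge1)/N_s\}\le2E\{1/(N_s+1)\}\le2/(Np_s).
\]
It follows that
\[
E\sum_s\wh p_s\delta_s^2\le\frac1N\sum_s\min\Big\{1,\frac8{Np_s(1-\theta^2)^2}\Big\}\le8\zeta_N(\theta^2).
\]
By \eqref{split}, $E\wt\Pi\le2\Pi(\rho')+32\zeta_N(\theta^2)/\lambda$. Apply Lemma~\ref{reduce}. \qed

\subsection*{S5. Proof of Theorem~\ref{main}}

(a) By Lemma~\ref{reduce}, it suffices to prove $E\wt\Pi\le\sqrt\rho\,\W/2+Br_N(\rho)$. Put $\theta=\sqrt\rho$. We compare the empirical ranks $v$ and $\rho v$ in \eqref{emp} with the population rank $\theta v$, which lies between them. Define
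\[
a_s(v)=\min\{\wt h_s^+(v),h_s^+(\theta v)\},\qquad G^\circ=\sum_s\wh p_sa_s,\qquad H^\circ=\sum_s\wh p_sh_s^-.
\]
Then \eqref{emp} gives
\begin{equation}\label{dec}
\wt\Pi\le\int_0^1\min\{G^\circ(v),\rho H^\circ(\theta v)\}\,dv+\sum_s\wh p_sZ_s,
\end{equation}
where
\[
Z_s=\int_0^1\{\wt h_s^+(v)-h_s^+(\theta v)\}^+dv+\rho\int_0^1\{\wt h_s^-(\rho v)-h_s^-(\theta v)\}^+dv.
\]

\emph{Step 1: the remainder.} Let $q_s(t)=P(f^*>t\mid S=s)$, and let $\wt q_s(t)$ be the fraction of group $s$ in $\cL$ with $f_i>t$. Given the labels, $N_s\wt q_s(t)$ is binomial with parameters $N_s$ and $q_s(t)$. Up to endpoints, $\{h_s>t\}=(0,q_s(t))$ and $\{\wt h_s>t\}=(0,\wt q_s(t))$. The two integrands in $Z_s$ equal
\[
\int_0^BI\{h_s(\theta v)\le t<\wt h_s(v)\}\,dt\quad\text{and}\quad\int_{-B}^0I\{\wt h_s(\rho v)\le t<h_s(\theta v)\}\,dt.
\]
Integrating over $v$ first, and using $\rho/\theta=\theta$, we get
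\[
Z_s\le\int_0^B\{\wt q_s(t)-q_s(t)/\theta\}^+dt+\int_{-B}^0\{\theta q_s(t)-\wt q_s(t)\}^+dt.
\]
Lemma~\ref{bin}(a) and \eqref{sum} yield $E'\sum_s\wh p_sZ_s\le Br_N(\rho)$.

\emph{Step 2: the change of rank costs nothing.} We claim that
\begin{equation}\label{key}
E'\int_0^1a_s(v)H^\circ(\theta v)\,dv\le\int_0^1h_s^+(v)H^\circ(v)\,dv.
\end{equation}
Given the labels, $H^\circ$ is a fixed, nonnegative, nondecreasing function. So $\Phi(x)=\int_0^xH^\circ$ is nonnegative and convex, with $\Phi(0)=0$. Fix $t>0$ and write $q=q_s(t)$ and $\wt q=\wt q_s(t)$. Up to an endpoint, $\{a_s>t\}=(0,Y)$ with $Y=\min(\wt q,q/\theta)$. Suppose $q>0$. Since $\theta Y\le q$, convexity gives
\[
\int_0^YH^\circ(\theta v)\,dv=\frac{\Phi(\theta Y)}\theta\le\frac Yq\,\Phi(q)\le\frac{\wt q}q\,\Phi(q).
\]
The right side has conditional mean $\Phi(q)$. If $q=0$, the left side vanishes. Integrating over $t\in(0,B)$ proves \eqref{key}, because $\int_0^B\Phi(q_s(t))\,dt=\int_0^1h_s^+H^\circ$.

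\emph{Step 3: the Wasserstein term.} Multiply \eqref{key} by $\wh p_s$ and sum over $s$. We have $h_s^+h_s^-=0$, and $E(\wh p_s\wh p_{s'})=(1-1/N)p_sp_{s'}$ for $s\ne s'$. Hence
\[
E\int_0^1G^\circ(v)H^\circ(\theta v)\,dv\le\sum_{s\ne s'}p_sp_{s'}\int_0^1h_s^+h_{s'}^-=\int_0^1GH.
\]
At each $v$,
\[
4GH=\Big(\sum_sp_s|h_s|\Big)^2-\bar h^2\le\sum_sp_sh_s^2-\bar h^2=\sum_sp_s(h_s-\bar h)^2,
\]
so $\int_0^1GH\le\W^2/4$. By $\min(x,y)\le\sqrt{xy}$ and Jensen's inequality, the first term of \eqref{dec} has mean at most $(\rho\W^2/4)^{1/2}$. Together with Step 1, this proves (a).

(b) The rule $I(g^*>0)$ depends on $V$ alone, so it is $1$-fair. Where it differs from $d^*$ we have $|f^*|\le|f^*-g^*|$, and hence $|f^*|\le2(|f^*-g^*|-|f^*|/2)^+$. Lemma~\ref{margin} gives $\Pi(1)\le2\Lambda^{1/3}\W^{4/3}$. Apply Theorem~\ref{oracle}(b) with $\rho'=1$. \qed

\subsection*{S6. Proof of Corollary~\ref{new}}

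Let $\xi_s$ be the average of $|\tau^*|\,|\wh d_i-d_i^*|$ over group $s$ in $\cL$, and let $\xi_s=LB$ if that group is empty. Then $0\le\xi_s\le LB$ and $\Delta(\wh d)=E\sum_s\wh p_s\xi_s$. The symmetry argument of Section S2 gives
\[
\V(f^*)-E\V(\wh D)\le E\sum_sp_s\xi_s\le(1+\eta)\Delta(\wh d)+LB\sum_sE\{p_s-(1+\eta)\wh p_s\}^+.
\]
The inequality $(x-c)^+\le x^2/(4c)$, with $x=(1+\eta)(p_s-\wh p_s)$ and $c=\eta p_s$, bounds each expectation by $(1+\eta)^2/(4\eta N)\le1/(\eta N)$. Each is also at most $p_sP\{\wh p_s\le(1-\eta/2)p_s\}\le p_se^{-\eta^2Np_s/8}$, by Chernoff's inequality. \qed

\subsection*{S7. Proof of Theorem~\ref{lower}}

Unless stated otherwise, $\bX=(X_1,X_2)$ is uniform on $[0,1]^2$ and independent of $S$, $p_s=1/K$, and $\wh f=f^*=\tau^*=h_S(X_1)$, so that we may take $V=X_1$. The treatment is randomized with probability $1/2$, and $R(a)\in\{-1,1\}$ has conditional mean $a\tau^*/2$.

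\paragraph{Part (a).} Give group 1 probability $p=\rho/(1+\rho)$ and share the rest among the other groups. Let $\tau^*=c$ in group 1 and $\tau^*=-c$ elsewhere, with $c=w(1+\rho)/(2\sqrt\rho)\le1$. Then $\W=2c\sqrt{p(1-p)}=w$, $p=\rho(1-p)$ and $\Pi(\rho)=cp=\sqrt\rho\,w/2$. A fair assignment that treats group 1 at rate $m$ loses at least
\[
c\{\wh p_1(1-m)+(1-\wh p_1)\rho m\}\ge c\min\{\wh p_1,\rho(1-\wh p_1)\}\ge c(p-|\wh p_1-p|).
\]
The last bound is trivially valid when group 1 is empty. Finally, $E|\wh p_1-p|\le\sqrt{p(1-p)/N}=p(\rho N)^{-1/2}$.

\paragraph{Two preliminary bounds.} From now on $\rho\ge1/2$ and $\nu=N/K\ge16$. Let $F^{(k)}$ be the empirical distribution function of $k$ uniform variables, where $k$ ranges over the integers in $[\nu/2,3\nu/2]$.

Suppose that $h_s\ge y$ on $(0,a)$ for all odd $s$ and $h_s\le-y$ on $(b,1)$ for all even $s$, where $y>0$. We claim that every valid procedure satisfies
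\begin{equation}\label{pair}
\Delta\ge\frac y{12}\min_kE\{\rho a-F^{(k)}(b)\}^+.
\end{equation}
Form $\lfloor K/2\rfloor\ge K/3$ disjoint pairs $(s,s')$ with $s$ odd and $s'$ even. By Chebyshev's inequality, both sizes in a given pair lie in $[\nu/2,3\nu/2]$ with probability at least $1-8/\nu\ge1/2$. On this event both weights $\wh p_s,\wh p_{s'}$ are at least $1/(2K)$. The assigned rates satisfy $\mu_{s'}\ge\rho\mu_s$, so the average losses in the two groups sum to at least
\[
y\{F_s(a)-\mu_s\}^++y\{\mu_{s'}-F_{s'}(b)\}^+\ge y\{\rho F_s(a)-F_{s'}(b)\}^+.
\]
Given the labels, $F_s$ and $F_{s'}$ are independent, and Jensen's inequality lets us replace $F_s(a)$ by $a$. Summing over pairs proves \eqref{pair}.

Second, if $4/\nu\le b\le1/2$, then
\begin{equation}\label{anti}
E\{b-F^{(k)}(b)\}^+\ge\tfrac17\sqrt{b/\nu}.
\end{equation}
Indeed, $Y=k\{F^{(k)}(b)-b\}$ has variance $\sigma^2=kb(1-b)\ge1$, and $EY^4\le3\sigma^4+\sigma^2\le4\sigma^4$. H\"older's inequality gives $E|Y|\ge\sigma^3/(EY^4)^{1/2}\ge\sigma/2$. The left side of \eqref{anti} is $E|Y|/(2k)\ge\sigma/(4k)\ge\{b/(48\nu)\}^{1/2}$.

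\paragraph{Part (b).} The upper bounds follow from Theorem~\ref{main} with $L=B=1$. For the lower bounds it suffices to obtain each of the three terms separately.

\emph{The sampling term.} Write $r=r_N(\rho)$ and $\gamma=1-\rho$. We first find $b\in(0,1/2]$ with
\begin{equation}\label{b}
\min_kE\{\rho b-F^{(k)}(b)\}^+\ge r/336.
\end{equation}
If $\gamma\ge1/28$, take $b=1/(3\nu)$. Then $F^{(k)}(b)=0$ with probability at least $1/2$, so the expectation is at least $1/(12\nu)\ge\gamma r/12$. If $\gamma<1/28$, take $b=\min\{1/2,1/(196\nu\gamma^2)\}$. Then $\nu b\ge4$ and $\gamma b\le\sqrt{b/\nu}/14$. By \eqref{anti}, the expectation is at least $\sqrt{b/\nu}/14\ge r/196$. This proves \eqref{b}.

Put $z=r/1344$, so that \eqref{b} implies $b\ge4z$. In every group let $h_s(v)=\phi(b-z-v)$, where $\phi$ is the sign function for $\cP$ and the identity for $\cP_0$. Then $\W=\varepsilon_2=0$. Apply \eqref{pair} with $a=b-2z$ and $y=\phi(z)$. By \eqref{b}, $\Delta\ge\phi(z)(4z-2z)/12$. This equals $z/6$ for $\cP$ and $z^2/6$ for $\cP_0$.

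\emph{The Wasserstein term.} For $\cP$, part (a) gives at least $w/4$, since $\rho N\ge16$. For $\cP_0$, let $w>0$ and $\delta=w^{2/3}$. Take $h_s(v)=-v+(\delta-v)^+$ for odd $s$ and $h_s(v)=-v$ for even $s$. The densities take only the values $1/2$ and $1$, and $\W^2\le\int_0^\delta(\delta-v)^2dv\le w^2$. Apply \eqref{pair} with $a=\delta/4$ and $b=y=\delta/16$. The expectation there is at least $\rho a-b\ge\delta/16$, so $\Delta\ge w^{4/3}/3072$.

\emph{The estimation term.} We use the standard random-sign construction. Divide the range of $X_2$ into $Q$ equal cells, and let $\omega(X_2)$ be an independent uniform sign on each cell. For $\cP$, take $\wh f=0$ and $\tau^*=\varepsilon\omega$. For $\cP_0$, take $\wh f=1/2-X_1$ and $\delta=\varepsilon^{2/3}/2$. Let $\tau^*=\omega\wh f$ where $|\wh f|\le\delta$, and $\tau^*=\wh f$ elsewhere. In this second case $\tau^*$ is uniform on $[-1/2,1/2]$ and $\varepsilon_2^2\le8\delta^3/3\le\varepsilon^2$, whatever the signs. In both cases $\W=0$.

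With probability at least $1-n/Q$, an individual's cell contains no training point, and this event is independent of the individual's $X_1$. The sign of such a cell is uniform given all the data. Wherever that sign affects $\tau^*$, any decision then loses $|\tau^*|/2$ on average. Averaging over the signs and letting $Q\to\infty$ gives the lower bounds $\varepsilon/2$ for $\cP$ and $\delta^2/2=\varepsilon^{4/3}/8$ for $\cP_0$. This argument does not use fairness.

\paragraph{Part (c).} Let $h_s=1$ on $(0,1/2)$ for odd $s$, $h_s=1$ on $(0,\rho/2)$ for even $s$, and $h_s=-1$ elsewhere. The optimal rule is $\rho$-fair, so $\Pi(\rho)=0$. Apply \eqref{pair} and \eqref{anti} with $a=1/2$, $b=\rho/2\ge1/4$ and $y=1$. They give $\Delta\ge\nu^{-1/2}/168$.

\paragraph{Part (d).} Let $D$ be the estimated ITR. Its average over the data is a $\rho$-fair ITR, so under the distribution of part (a) it loses at least $\Pi(\rho)=\sqrt\rho\,w/2$. The random-sign construction gives $\varepsilon/2$.

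For the last term, put $q=K/\{2(n+N)\}\le1/2$. Under $P_0$, let $\tau^*=1$ for $X_1\le q$ and $\tau^*=-1$ otherwise, in every group. Then $\W=\varepsilon_2=0$. Let $P_s$ be $P_0$ conditioned on the complement of $\{S=s,X_1\le q\}$, with the same $\wh f$. The likelihood ratio of all the data under $P_s$ against $P_0$ is at most $(1-q/K)^{-(n+N)}\le2$. Define the nonnegative statistics
\[
u_s=\int_{x_1\le q}\{1-D(\bx,s)\}\,d\bx,\qquad v_s=\int_{x_1>q}D(\bx,s)\,d\bx.
\]
Fairness under $P_s$ implies $E_sv_s/(1-q)\ge\rho(q-E_su_{s'})$ for $s'\ne s$. Hence $E_s(v_s+u_{s'})\ge\rho q/2$, and so $E_0(v_s+u_{s'})\ge\rho q/4$. Take $s'=s+1$ cyclically and average over $s$. The value loss under $P_0$ is $K^{-1}\sum_sE_0(u_s+v_s)\ge\rho K/\{8(n+N)\}$. \qed

\end{document}
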